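# The Potential Outcomes Calculus Derives Every Valid Sum–Product–Quotient Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness theorems for the do-calculus and the potential outcomes calculus say that, for certain identifiable effects, *some* identifying formula can be derived. We prove that *every* correct formula made of summations, products and quotients can be derived. Fix an acyclic directed mixed graph, and nest these operations to any depth over interventional, single world, or edge consistent path-specific probabilities. If an equation between two such expressions holds in all positive models on all finite state spaces, then it follows from the calculus, marginalization, consistency, and four elementary laws of algebra. Each expression has a unique normal form, and distinct normal forms are linearly independent. Checking an equation is polynomial-time equivalent to graph isomorphism. The normal form also decides whether a linear combination of such expressions is identified, again for positive models and unrestricted finite state spaces.

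## 1 Introduction

A calculus for causal inference should be able to justify the correct formulas that its users write down. Pearl's do-calculus [12] is known to produce a formula for each identifiable joint or conditional interventional distribution [6, 16, 17]. Malinsky, Shpitser and Richardson [11] extended it to the potential outcomes calculus (po-calculus), and gave a complete identification algorithm for conditional path-specific distributions. Other counterfactual queries are treated in [3, 18]. Each of these results follows one algorithm to one formula. None says whether a different correct formula can be derived, or how to tell whether a proposed formula is correct.

The difficulty is division. Conditioning places a sum in a denominator, and later steps sum over the result. For the graph with edges $C\to A\to M\to Y$, $A\to Y$, $C\leftrightarrow M$ and $C\leftrightarrow Y$, it is shown in [11] that

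$$
p(Y(a,M(a'))=y)=\sum_m\frac{\big(\sum_c p(y,m\mid a,c)p(c)\big)\big(\sum_c p(m\mid a',c)p(c)\big)}{\sum_c p(m\mid a,c)p(c)}. \tag{1}
$$

There is one denominator for each value of $m$. Multiplying them out gives a polynomial whose degree grows with the state space, so this does not reduce a general equation of this kind to a single polynomial identity.

We prove three results about such expressions, nested to any depth. All concern positive models on unrestricted finite state spaces.

1. Every valid equation is derivable, without mentioning hidden variables. For equations written with the do operator, Pearl's rules, marginalization and algebra suffice (Theorem 2).
2. Validity is decidable, and is polynomial-time equivalent to graph isomorphism (Corollary 2).
3. A linear combination of expressions is identified if and only if every kernel that survives normalization passes a graphical test (Theorem 3). Conditional path-specific distributions are a special case, as are their differences, ratios and standardizations.

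The division-free algebra is classical. Lovász [9, 10] showed that homomorphism counts determine finite structures, and there are corresponding results for database queries and sum–product expressions [2, 21]. We handle division by passing to a ring of prime characteristic $\ell$ in which the inverse of every expression is its $(\ell-1)$th power. We then use an idea of Faben and Jerrum [5]: counts modulo $\ell$ determine structures that have no automorphism of order $\ell$.

Within causal inference, Tikka and Karvanen [20] give simplification algorithms, and [22] studies the validity of identifying functionals across diagrams. Evans [4] showed that nested Markov constraints [13] are algebraically complete for discrete observed distributions. Richer logics with summation and free value variables are undecidable [7]. The do-calculus is incomplete for a more general identification problem [8]. That result concerns whether a formula exists, whereas ours concerns whether a given formula can be derived.

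Sections 2 and 3 fix the models and the rules, and Section 4 constructs the normal form. Sections 5 and 6 treat completeness and identification. The longer proofs are in the Supplement.

## 2 Potential Outcomes and Causal Models

Let $\mathcal G$ be an acyclic directed mixed graph on $V$. A set $C\subseteq V$ is *connected* if the bidirected edges of the induced subgraph $\mathcal G_C$ connect it. The *districts* of $B\subseteq V$ are its maximal connected subsets, and $\mathcal D(B)$ is the set of these districts.

A *model* consists of finite state spaces $\mathfrak X_i$ and structural equations with independent errors, on a DAG whose hidden variables have no parents and whose latent projection is $\mathcal G$. Potential outcomes $Y(a)$ are defined by recursive substitution. As in [11, 14], $Y$ may intersect $A$, in which case it records natural values of the treatments. The single world intervention graph (SWIG) $\mathcal G(a)$ splits each treatment into two halves. The random half keeps the arrowheads, and the fixed half keeps the outgoing directed edges [14].

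An *edge intervention* $x$ assigns values to some directed edges. The head of such an edge $e$ receives $x_e$ in place of the value of the tail. This is a node intervention in the extended graph $\mathcal G^e$, which has a deterministic copy of the tail on every directed edge. Edge consistent path-specific counterfactuals are responses to edge interventions [11, Proposition 9].

A model is *positive* if $p(V(x)=v)>0$ for all $v$ and every $x$ that assigns all directed edges. Every probability below is then positive.

## 3 Expressions and the Calculus

An *index* of sort $i$ is a variable ranging over $\mathfrak X_i$. There are infinitely many indices of each sort. We consider three languages, which differ in their *atoms*:

- $\mathcal L_{\rm do}$ has the atoms $p(Y(a)=y)=p(y\mid \mathrm{do}(a))$ with $Y\cap A=\emptyset$.
- $\mathcal L_{\rm po}$ has the atoms $p(Y(a)=y)$ with arbitrary $Y,A\subseteq V$.
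- $\mathcal L_e$ has the atoms $p(Y(x)=y)$ with $Y\subseteq V$ and $x$ an edge intervention.

Here $y$, $a$ and $x$ are tuples of indices. *Expressions* are built from $1$ and the atoms by the operations $FF'$, $F^{-1}$ and $\sum_uF$, where $u$ is an index. A conditional probability abbreviates a quotient. An equation is *valid* if it holds in every positive model, for all finite state spaces and all values of its free indices.

The laws of algebra are:

- **A1.** The abelian group laws for multiplication.
- **A2.** Renaming of bound indices.
- **A3.** $\sum_u\sum_{u'}F=\sum_{u'}\sum_uF$.
- **A4.** $\sum_uFF'=F\sum_uF'$ if $u$ is not free in $F$.

The probabilistic and causal rules are as follows. In them $Y,Z,W$ are disjoint, except where (C) and $3^*$ allow $Z$ to meet $Y$, and $\perp$ is m-separation.

- **(P)** $\sum_{y_i}p(Y(x)=y)=p(Y_{-i}(x)=y_{-i})$, and an atom with $Y=\emptyset$ equals $1$.
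- **(C)** $p(Y(x,z)=y)=p(Y(x)=y)$ if $Z\subseteq Y$ and $z=y_Z$.
- **1.** $p(Y(x)\mid Z(x),W(x))=p(Y(x)\mid W(x))$ if $(Y(x)\perp Z(x)\mid W(x))_{\mathcal G(x)}$.
- **2.** $p(Y(x,z)\mid W(x,z))=p(Y(x)\mid W(x),Z(x)=z)$ if $(Y(x,z)\perp Z(x,z)\mid W(x,z))_{\mathcal G(x,z)}$.
- **3\*.** $p(Y(x,z))=p(Y(x))$ if $(Y(x,z)\perp z)_{\mathcal G(x,z)}$.

For $\mathcal L_{\rm po}$ we use all five rules. For $\mathcal L_{\rm do}$ we omit the consistency rule (C) and keep the instances of the others that stay in the language. Rules 1, 2 and $3^*$ are then instances of Pearl's rules. For $\mathcal L_e$ we use (P), (C), 1 and $3^*$ in $\mathcal G^e$. There (C) says that an edge with tail in $Y$ may be assigned the index that $y$ gives to the tail.

A *derivation* is a finite chain of replacements of subexpressions using these laws and rules. The rules are sound [11, Propositions 1, 3 and 8], so derivable equations are valid.

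## 4 Kernels and Normal Forms

For $B\subseteq V$, let
$$q_B(v_B\mid x)=p(V_B(x)=v_B),$$
where $x$ assigns an index to every directed edge with head in $B$. We call $v_B$ the *outputs* and $x$ the *inputs*. For connected $C$ we call $q_C(v_C\mid x)$ a *kernel*.

In $\mathcal L_e$ the indices are unrestricted. In $\mathcal L_{\rm po}$, inputs of the same sort must be the same index, and $q_B$ denotes the atom that intervenes on all parents of vertices in $B$. In $\mathcal L_{\rm do}$, all arguments of the same sort must be the same index. There $q_B$ denotes the atom that intervenes on the parents outside $B$, which is the factor $Q_B$ of Tian and Pearl [19].

**Proposition 1 (kernels).** *In each language, every atom is derivably equal to a sum of products of kernels. Moreover, if the output index $v_i$ is not also an input, one can derive*
$$\sum_{v_i}q_C(v_C\mid x)=\prod_{D\in\mathcal D(C\setminus\{i\})}q_D(v_D\mid x). \tag{M}$$

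*Proof.* We first derive $q_B=\prod_{D\in\mathcal D(B)}q_D$.

In $\mathcal L_{\rm po}$ and $\mathcal L_e$, use Rule $3^*$ to extend the intervention to all vertices or all edges. In the resulting SWIG, every path between distinct districts of $B$ contains a collider. Rule 1 gives the factorization, and Rule $3^*$ removes the superfluous interventions.

In $\mathcal L_{\rm do}$ the argument is standard [6, 16]. Let $i$ be topologically last in $B$, with district $D$. By (P) and Rule $3^*$,
$$Q_B/Q_{B\setminus i}=p(v_i\mid v_{B\setminus i},\mathrm{do}(v_{V\setminus B})),$$
and likewise for $D$. Consider a path from $i$ to $B\setminus D$ in $\mathcal G(v_{V\setminus D})$ that is open given $D\setminus i$. Its interior vertices must be colliders in $D\setminus i$. Its last edge cannot be bidirected, so it is directed out of a vertex of $D$. That vertex must be $i$, but $i$ has no child in $B$. Hence no such path exists, and Rule 2 gives
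$$Q_B/Q_{B\setminus i}=Q_D/Q_{D\setminus i}. \tag{2}$$
The factorization follows by induction on $|B|$.

By (P), an atom of $\mathcal L_{\rm do}$ is a margin of $Q_{V\setminus A}$. By (P) and (C), an atom of the other languages is a sum of $q_V$, with each unassigned edge given the index of its tail. Finally, (M) follows from (P), Rule $3^*$ and the factorization. In $\mathcal L_{\rm do}$, its hypothesis says that $i$ has no child in $C$, so Rule $3^*$ applies. $\square$

The next definitions apply to any collection of atoms. Two expressions are *isomorphic* if they differ only in the order of factors, the order of adjacent summations, and the names of bound indices.

A *form* is a product $\prod_rP_r^{e_r}$ of pairwise non-isomorphic factors with nonzero integer exponents. The empty product is $1$. A *factor* is an atom or a block. A *block* is an expression $P=\sum_JF$, where $J$ is a nonempty set of indices and $F$ is a form, subject to two conditions.

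- Every block among the factors of $F$ has a negative exponent. These blocks are the *denominators* of $P$.
- Every factor of $F$ has a free index in $J$. Moreover $J$ is connected, where two indices are joined if they are free in a common factor.

For a nonempty connected $K\subseteq J$, the *part* $P|K$ is the sum over $K$ of those factors of $F$ that have a free index in $K$, taken with their exponents. It is again a block.

A block is *reduced* if its denominators are reduced and none of its parts is isomorphic to one of its denominators. Parts of a reduced block are reduced. A form is reduced if its blocks are.

Now let the atoms be kernels. We say that (M) *applies* to $\sum_JF$ if some index in $J$ is free in exactly one factor, that factor is a kernel with exponent $1$, and the index occurs there only as an output. A *normal form* is a reduced form in which (M) applies to no block, at any depth.

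**Algorithm 1: NORMAL.** Replace the atoms by kernels using Proposition 1, and work upward from the innermost subexpressions.

1. At a product, add the exponents of isomorphic factors and delete those with exponent zero. At an inverse, negate the exponents.
2. At a summation, move the summation signs of all blocks with positive exponent to the front, using one renamed copy per unit of exponent. Call the result $\sum_JF$.
3. Combine isomorphic factors of $F$. Move outside the sum every factor with no free index in $J$. Split what remains into one block for each component of $J$.
4. In each of these blocks, cancel a part against an isomorphic denominator if possible, and otherwise use (M) if it applies. If the block changed, return to step 3 with the result.
5. Combine isomorphic factors in the resulting product.

**Proposition 2 (normalization).** *Algorithm 1 returns a normal form derivably equal to its input, in the same language. It runs in polynomial time with a graph isomorphism oracle. With (M) omitted, it turns an expression in arbitrary atoms into a reduced form using A1–A4.*

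*Proof.* Each step uses A1–A4 or (M), and preserves the restrictions on indices. Denominators come from subexpressions already processed, so the output is normal.

With powers written out, count the bound indices and add $|C|$ for each kernel $q_C$, or $1$ for each arbitrary atom. No step increases this count, and each change in step 4 decreases it. Thus there are polynomially many steps.

If $P|K$ is isomorphic to a denominator $D$, then $K$ is a component of $J$ after deletion of the free indices of $D$. So step 4 has polynomially many candidates. Isomorphism of forms is isomorphism of their coloured syntax trees, with an added vertex for each index. $\square$

As an example, take $A\to Y\to W$ and the standardized quantity $\sum_wp(Y(a)=y\mid W(a)=w)\,p(W(a')=w)$. Its normal form is
$$q_Y(y\mid a)\sum_{w,y'}\frac{q_W(w\mid y)\,q_Y(y'\mid a')\,q_W(w\mid y')}{\sum_{y''}q_Y(y''\mid a)\,q_W(w\mid y'')}.$$
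If $a'$ is replaced by $a$, the part over $y'$ cancels the denominator. Then (M) removes $w$, leaving $q_Y(y\mid a)$.

## 5 Completeness of the Calculus

We first consider *free arrays*. Each atom is now $T(u_1,\dots,u_r)$, where the symbol $T$ denotes an arbitrary positive array and each sort ranges over an arbitrary nonempty finite set.

**Theorem 1.** *Let $F_1,\dots,F_n$ be pairwise non-isomorphic reduced forms in free arrays, and let $c_1,\dots,c_n$ be real. Suppose $\sum_\alpha c_\alpha F_\alpha=0$ for all finite ranges, positive arrays and values of the free indices. Then every $c_\alpha$ is zero.*

The proof is in the Supplement. To apply the theorem, we parametrize a family of causal models by free arrays.

Introduce an independent uniform hidden variable for each bidirected edge, and a private one for each vertex. Each has its own sort and an arbitrary finite range. Write $h_i$ for the hidden variables at $i$, and $x_i$ for the inputs to $i$. Give $V_i$ the conditional law
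$$k_i=\frac{T_i(v_i,x_i,h_i)}{N_i},\qquad N_i=\sum_vT_i(v,x_i,h_i). \tag{3}$$
Every choice of positive arrays gives a positive model. In it,
$$q_C=P_C\prod_\eta n_\eta^{-1},\qquad P_C=\sum_h\prod_{i\in C}T_iN_i^{-1},\qquad n_\eta=\sum_{h_\eta}1,$$
where $\eta$ and $h$ run over the hidden variables at $C$. We call a copy of $P_C$ a *gadget*.

For a form $F$ in kernels, define $\widehat F$ in three steps. Substitute these expressions for the kernels. Move all $n_\eta$ to the outermost product. Then, within each block, move the summation signs of gadgets with positive exponent to the front, using one renamed copy per unit of exponent.

**Proposition 3 (hidden variable expansion).** *If $F$ is normal, then $\widehat F$ is a reduced form. If $\widehat F$ and $\widehat F'$ are isomorphic, so are $F$ and $F'$.*

This is also proved in the Supplement.

**Theorem 2 (completeness).** *Fix $\mathcal G$ and one of $\mathcal L_{\rm do}$, $\mathcal L_{\rm po}$, $\mathcal L_e$. For expressions $F,F'$ the following are equivalent:*

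1. *$F=F'$ holds in all positive models on all finite state spaces;*
2. *$F=F'$ is derivable;*
3. *Algorithm 1 gives isomorphic normal forms for $F$ and $F'$.*

*More generally, $\sum_\alpha c_\alpha F_\alpha=0$ is valid if and only if the coefficients sum to zero within each class of derivably equal expressions.*

*Proof.* A valid linear relation among pairwise non-isomorphic normal forms holds in all the models (3). By Proposition 3, it is a relation among pairwise non-isomorphic reduced forms in free arrays. By Theorem 1 its coefficients vanish. Together with Proposition 2 and soundness, this proves the last assertion and that (1) implies (3). Proposition 2 shows that (3) implies (2), and soundness that (2) implies (1). $\square$

Only the models (3) were used for completeness. The theorem therefore holds for any class of positive models that contains them and for which the rules are sound. It also covers rational equations between finitely many expressions, such as equalities between ratios of contrasts, since clearing denominators makes them linear relations.

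Constraints of Verma type state that an expression does not depend on one of its arguments. They can be read off the normal form.

**Corollary 1.** *An expression is constant in a free index $u$, in all positive models, if and only if $u$ is not free in its normal form.*

*Proof.* Constancy says that replacing $u$ by a fresh index gives a valid equation. Isomorphic forms have the same free indices. $\square$

**Corollary 2.** *Given $\mathcal G$ and two expressions written as syntax trees, deciding validity of their equality is equivalent to graph isomorphism under polynomial-time Turing reductions. In particular, it can be done in quasipolynomial time.*

*Proof.* The upper bound follows from Proposition 2, Theorem 2 and Babai's algorithm [1].

For the lower bound take $X\to Y$. To a connected bipartite graph $\Gamma$ with designated sides and minimum degree at least two, associate
$$\sum\prod_{(x,y)\in\Gamma}p(Y(x)=y),$$
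summed over all vertices of $\Gamma$. This is a normal form, so two such expressions are equal exactly when the graphs are isomorphic. General graph isomorphism reduces to this case by adding two universal vertices and taking the vertex–edge incidence graph. $\square$

## 6 Identification of Nested Expressions

An *estimand* is a real linear combination of expressions. It is *identified* if any two positive models with the same finite state spaces and the same $p(V)$ give it the same value, for all values of its free indices.

Call a kernel $q_C(v_C\mid x)$ *observable* if both of the following hold:

- **(O1)** All its arguments of the same sort are the same index.
- **(O2)** There is no connected $C'\supsetneq C$ such that every vertex of $C'\setminus C$ has a child in $C'$.

Condition (O1) excludes recanting districts and conflicts with natural values [3, 15]. Condition (O2) excludes hedges [16].

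**Theorem 3.** *Apply Algorithm 1 to each expression in an estimand, collect isomorphic normal forms, and discard those with coefficient zero. The estimand is identified if and only if every remaining kernel is observable.*

*Proof of sufficiency.* By (O1) and consistency, an observable kernel is $Q_C$. We compute it as in [19], starting from $B=V$ and $Q_V=p(V)$. Suppose $B\supsetneq C$. If a vertex of $B\setminus C$ has no child in $B$, sum it out. Otherwise $B$ is disconnected by (O2), and we replace it by its district $D$ containing $C$. Applying (2) to the topological initial segments of $B$ writes $Q_D$ as a product of ratios of margins of $Q_B$. The process ends at $Q_C$. $\square$

Necessity is proved in the Supplement.

As an example, both sides of (1) have the normal form $\sum_mq_Y(y\mid a,m)q_M(m\mid a')$, which verifies the formula. Conditioning the left side on $C=c$ gives
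$$q_C(c)^{-1}\sum_mq_{\{C,M,Y\}}(c,m,y\mid x_{AM}=a',\,x_{AY}=a,\,x_{MY}=m).$$
This violates (O1), in agreement with the non-identification found in [11].

An estimand may be identified although its constituents are not. Take $A\to Y\to W\leftarrow X$ with $X\leftrightarrow W$. The normal form of $p(Y(a,x)=y\mid W(a,x)=w)$ contains $q_W$, which violates (O2). In the conditional odds ratio comparing $a$ with $a'$ and $y$ with $y'$, every occurrence of $q_W$ cancels. That odds ratio is identified.

## 7 Conclusion

For positive models on unrestricted finite state spaces, the po-calculus derives all valid equations built by summation, multiplication and division. One normal form decides both validity and identification.

Some restrictions remain. Linear independence can fail for fixed state spaces: if $X$ is binary, the $3\times3$ determinant with entries $p(Y(x_r)=y_t)$ vanishes identically. Our languages do not contain joint laws of two versions of the same variable. They also exclude summing a quotient whose denominator is a linear combination of several expressions, as in an average of conditional Wald ratios. We do not know whether completeness extends to that last operation.

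# Supplement

## Utility Results

In this section the atoms are free arrays. Fix finitely many forms, with bound indices named apart, and a finite set $R$ of *roots* containing their free indices. Choose $s\ge2$ so that each form has at most $s$ indices and all exponents have absolute value at most $s$. Fix a prime $\ell>s^2+s$.

A *structure* consists of finitely many sorted *inner vertices*, together with a label in $\mathbb Z/\ell$ for every atom whose arguments are roots or inner vertices. Two vertices are *adjacent* if they occur in an atom with nonzero label. For a set $X$ of inner vertices, $\partial X$ is the set of its outside neighbours, including roots. An *embedding* is a sort-preserving injection that fixes the roots and preserves all labels, including zero labels.

The *unfolding* $U(F)$ of a form is defined as follows. At every depth, replace each negative exponent $-m$ of a block by $\ell-m$. Write out the powers of blocks with fresh bound indices, and move all summations to the front. The bound indices are the inner vertices. The exponents of the atoms, modulo $\ell$, are the labels.

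Each written-out occurrence of a block $\sum_JF$ contributes a *bag*, namely its instance of $J$. Nesting arranges the bags in a forest. A *copy* of the block is such a bag together with all bags below it. Every atom of a block has an argument in that block's bag and none in a lower bag, so atoms from different bags never cancel. Induction on depth, using the definition of a block, gives:

> **(U)** A copy $X$ is connected. Its boundary $\partial X$ consists exactly of the instances of the free indices of its block, which lie in ancestor bags or in $R$. If $X$ has a parent bag, then $\partial X$ meets that bag.

**Proposition 4 (recovering a form).** *If $F,F'$ are reduced and $U(F)\cong U(F')$, then $F\cong F'$. Moreover, $\ell$ does not divide $|\mathrm{Aut}\,U(F)|$.*

*Proof.* First let $P,P'$ be reduced blocks with top bags $J,J'$, and let $\phi:U(P)\to U(P')$ be an isomorphism. We show that $\phi(J)=J'$ and $P\cong P'$. We use induction on the number of inner vertices, over all root sets and all blocks obeying the bound $s$.

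Suppose that $j\in J$ and $\phi(j)\notin J'$. Then $\phi(j)$ lies in a copy of a denominator of $P'$, and this denominator has at least $\ell-s$ copies. Pulling them back gives disjoint connected sets $X_1,\dots,X_m$ in $U(P)$, with $m>s^2$ and $j\in X_1$. They have a common boundary $I$, with $|I|\le s$, and they are isomorphic over $I$. By (U), $I$ contains an inner vertex.

Mark every bag that meets $I$, and all ancestors of these bags. At most $s^2$ vertices lie in marked bags, so some $X_r$ contains none of them. Take a vertex of $X_r$, and let $X$ be the largest copy containing it that has no marked bag. The copy $X$ is connected and avoids $I$, so $X\subseteq X_r$. Its boundary consists of marked vertices and roots, so $X=X_r$. Thus $X$ is a copy with boundary $I$, and it is isomorphic to $X_1$ over $I$. Let $b$ be its parent bag. There are two cases.

*Case $b\ne J$.* Let $X^0$ be the copy of a denominator of $P$ that contains $b$. By (U), $I$ meets $X^0$ and lies in $X^0\cup\partial X^0$. The connected set $X_1$ contains $j\notin X^0$ and has a neighbour in $X^0$. It therefore contains a vertex of $\partial X^0$. Another copy of the same denominator is connected, avoids $I$, and is adjacent to that vertex, so it lies in $X_1$. Hence $|X_1|\ge|X^0|>|X|$, a contradiction.

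*Case $b=J$.* Now $X$ is a copy of a denominator $D$ of $P$, and $I\subseteq J\cup R$. Put $K=X_1\cap J$. Every copy of a denominator of $P$ avoids $I$, and it lies in $X_1$ exactly when it has a neighbour in $K$. Thus $K$ is connected in $P$, and $X_1$, with the atoms that meet it, is $U(P|K)$. By induction $P|K\cong D$, which contradicts reducedness.

Hence $\phi(J)\subseteq J'$, and symmetry gives equality. Identify $J$ with $J'$ through $\phi$. The atoms on $J\cup R$ have equal labels, and therefore equal exponents because $\ell>2s$. The components of the remaining inner vertices are the copies of the denominators. By induction, $\phi$ matches copies of isomorphic denominators, and the number of copies determines the exponent. So $P\cong P'$.

For general forms, the components of the inner vertices are the copies of the outermost blocks. An exponent $e$ gives $e$ copies if $e>0$ and $\ell+e$ copies if $e<0$, so it can be recovered. The labels on $R$ give the outermost atoms. This proves the first assertion.

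Now let $\phi$ be an automorphism of $U(P)$ with $\phi^\ell=\mathrm{id}$. It preserves $J$, and it fixes $J$ pointwise because $|J|<\ell$. By the first assertion it permutes the copies of each denominator among themselves. There are fewer than $\ell$ of these, so it preserves each copy. By induction it is the identity. The same argument applies to the outermost blocks of a form. Cauchy's theorem gives the second assertion. $\square$

We next extract embedding counts from values of expressions. A *weighted evaluation* interprets $\sum_uF$ as $\sum_uw(u)F$.

Given a structure $H$, let each sort range over its roots, its inner vertices in $H$, and one new point $*$. Treat all array entries and weights as indeterminates. The *base point* has all array entries equal to $1$, $w(*)=1$, and all other weights equal to $0$. Let $\mathcal O$ be the ring of fractions of integer polynomials whose denominators equal $1$ at the base point. By induction, the weighted value of any expression lies in $\mathcal O$ and equals $1$ at the base point.

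Let
$$\Lambda=\mathbb F_\ell[\varepsilon_u,z_a]/(\varepsilon_u^2,\ z_a^\ell-1),$$
where $u$ runs over the inner vertices of $H$, and $a$ over the atoms on its roots and inner vertices. Substitute as follows:

- $w(u)=\varepsilon_u$ for inner vertices, $w(*)=1$, and $w=0$ on the roots;
- the array entry at $a$ is $z_a$, and every entry involving $*$ is $1$.

Any $\lambda\in\Lambda$ that equals $1$ at $\varepsilon=0$, $z=1$ satisfies $\lambda^\ell=1$, by the Frobenius identity. The substitution therefore defines a ring homomorphism $\mathcal O\to\Lambda$.

For a structure $U$ with labels $e_U$, let
$$Z(U)=\sum_\phi\ \prod_{u\text{ inner}}w(\phi u)\prod_a(\text{entry at }\phi a)^{e_U(a)}\in\Lambda,$$
where $\phi$ assigns points to the inner vertices of $U$ and fixes the roots. Write $[H]$ for the coefficient of $\prod_u\varepsilon_u\prod_az_a^{e_H(a)}$ in the monomial basis of $\Lambda$.

**Proposition 5 (counting).** *With each root assigned to itself, a form $F$ has the value $Z(U(F))$ in $\Lambda$. For every structure $U$, the coefficient $[H]Z(U)$ is the number of embeddings of $H$ into $U$, modulo $\ell$.*

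*Proof.* Every subexpression has $\ell$th power $1$ in $\Lambda$. Replacing $-m$ by $\ell-m$ therefore changes no value, which proves the first assertion.

A map $\phi$ contributes $\prod_u\varepsilon_u$ exactly when it sends one inner vertex to each inner vertex of $H$ and all the others to $*$. Such maps correspond to sort-preserving injections of $H$ into $U$ that fix the roots. The exponents of the $z_a$ equal $e_H(a)$ exactly when the injection preserves all labels. $\square$

## Remaining Proofs

**Proof of Theorem 1.** Suppose there is a nontrivial relation. Evaluation at rational arrays gives linear equations for the $c_\alpha$ with rational coefficients. By continuity, any solution of these equations is a relation for all positive arrays. We may therefore assume that the $c_\alpha$ are integers, and discard those that are zero.

Choose $\ell$ as above and dividing no $c_\alpha$. Choose $\alpha$ so that $H=U(F_\alpha)$ has as many inner vertices as possible.

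Duplicating points shows that the relation holds for weighted evaluations with positive integer weights. These weights, together with the positive arrays, form a Zariski dense set. So the relation holds in $\mathcal O$, and hence in $\Lambda$.

By maximality, an embedding of $H$ into $U(F_\beta)$ is an isomorphism. By Proposition 4 this forces $\beta=\alpha$. Taking the coefficient $[H]$ gives
$$c_\alpha|\mathrm{Aut}\,H|\equiv0\pmod\ell,$$
which contradicts Proposition 4. $\square$

**Proof of Proposition 3.** The $n_\eta$ are reduced blocks that occur only in the outermost product. They are recognizable by their hidden sort and empty body, so we may ignore them.

Let $P=\sum_JF$ be a block in kernels. The summation indices of $\widehat P$ are $J$ and the hidden indices of its positive gadgets. The hidden indices of one gadget are connected, because its vertex set $C$ is connected. Hidden indices of different gadgets share no factor. Each gadget determines its kernel, including all arguments, through its atoms $T_i$.

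The denominators of $\widehat P$ are of three distinguishable kinds:

1. an $N_i$ belonging to a positive gadget, which has a free hidden index;
2. a gadget $P_C$, whose top summation indices are all hidden;
3. an expansion $\widehat D$ of a denominator of $P$, which has an observed top summation index and no free hidden index.

By induction on depth, $\widehat P$ determines $P$ up to isomorphism. The atoms $T_i$ and the denominators of the first kind are all distinct, because of their private hidden indices. So the factors of $\widehat P$ are pairwise non-isomorphic. Its summation indices are connected, and hence it is a block. The same reasoning applies to the outermost product. This proves the second assertion, without any assumption of reducedness.

Now assume normality. Each $N_i$ is reduced. Each $P_C$ is reduced, because its parts sum over hidden sorts and its denominators over observed sorts. By induction it remains to exclude an isomorphism between a part $\widehat P|K$ and a denominator $E$ of $\widehat P$.

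Suppose $E$ is of the first kind. Then $K$ is a single observed index, and it occurs only as the output of one atom $T_i$. So (M) applies to $P$, contrary to normality.

Otherwise $\widehat P|K$ has no free hidden index. Thus $K$ contains all hidden indices of every positive gadget that it meets or is adjacent to.

If $E$ is of the second kind, then $K$ consists of the hidden indices of a single positive gadget. The same kernel then occurs in $F$ with both a positive and a negative exponent, which is impossible in a form.

If $E=\widehat D$, then $K_0=K\cap J$ is nonempty and connected in $P$, and $\widehat P|K$ is the expansion of $P|K_0$. The second assertion gives $P|K_0\cong D$, contrary to reducedness. $\square$

**Proof of necessity in Theorem 3.** Write the estimand as $\Phi=\sum_\alpha c_\alpha F_\alpha$, with pairwise non-isomorphic normal forms and nonzero coefficients. Suppose some $F_\alpha$ contains an unobservable kernel on a set $C$. We construct a perturbation that preserves $p(V)$, using ideas from the parity models of [15, 16] and the local perturbations of [4]. We then show that it changes $\Phi$.

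*The perturbation.* Add a sign coordinate $\sigma\in\{\pm1\}$ to each observed variable. Take a model (3) whose arrays ignore the signs. Take a second family of such arrays $T_i'$, with conditional laws $k_i'$. Define a connected set $C'\supseteq C$ and a product of signs $\tau$ as follows.

- If (O1) fails, put $C'=C$. Choose two argument positions of the same sort that carry different indices in the given kernel. Let $\tau$ be the product of the signs in these two positions.
- Otherwise let $C'$ violate (O2). For each $j\in C'\setminus C$ choose an edge $e_j$ from $j$ into $C'$, and put $\tau=\prod_j\sigma(v_j)\sigma(x_{e_j})$.

For $B\supseteq C$ put
$$\Delta_B=\mathbb E_h\prod_{i\in C}(k_i'-k_i)\prod_{i\in B\setminus C}k_i,$$
and put $\Delta_B=0$ for all other $B$. We claim that for all small $t$ there is a positive model with
$$q^t_B=q_B+t\big(1-\tau\,\mathbf 1\{C'\subseteq B\}\big)\Delta_B\qquad\text{for all }B\subseteq V. \tag{4}$$

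For $i\in C$ let $g_i=k_i'-k_i$. For $i\in C'$, define $g_i'$ by starting from $k_i'-k_i$ if $i\in C$, or from $k_i$ otherwise, and multiplying by those signs in $\tau$ that belong to the output or inputs of $i$. Each $g_i$ and $g_i'$ sums to zero over $v_i$.

Put independent fair signs on the edges of a bidirected spanning tree of $C$, and separately on the edges of one of $C'$. Absorb these signs into the hidden variables. Let $\chi_i$ and $\chi_i'$ be the respective products of signs at $i$. Give $V_i$ the conditional law
$$k_i+t_i\chi_ig_i+t_i'\chi_i'g_i',$$
omitting the terms that are undefined. Choose small numbers $t_i,t_i'$ with $\prod_Ct_i=t$ and $\prod_{C'}t_i'=-t$. These laws are positive when $t$ is small.

Multiply the laws over $B$ and average over the tree signs. A term survives only if the vertices contributing a $g_i$ form $\emptyset$ or $C$, and those contributing a $g_i'$ form $\emptyset$ or $C'$. The two sets are disjoint, so they cannot both be nonempty. This gives (4).

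When every edge carries the value of its tail, $\tau=1$. Hence $p(V)$ does not depend on $t$.

*The perturbation changes $\Phi$.* Suppose $\Phi$ is identified. Then $\frac{d}{dt}\Phi(q^t)=0$ at $t=0$, for all ranges and positive arrays. This condition is linear in the $c_\alpha$ and is defined over $\mathbb Q$. We may therefore replace the $c_\alpha$ by integers that satisfy it, keeping a nonzero coefficient on a form containing the chosen kernel. Discard the zero coefficients. Choose $\ell$ large enough for the forms $\widehat F_\alpha$ and dividing no $c_\alpha$, and write $U_\alpha=U(\widehat F_\alpha)$.

Give each of the two signs of an observed point $u$ the weight $w(u)/2$, and average over the signs of the free indices. Duplication of points shows that the derivative vanishes for positive even weights, so it vanishes as a rational function. Adjoin $1/2$ and $t$ to $\mathcal O$, with $t=0$ at the base point, and evaluate in $\Lambda[t]/(t^2)$. Every subexpression still has $\ell$th power $1$, so we may unfold as before. The coefficient of $t$ is then a sum over the gadgets of the $U_\alpha$, with one gadget perturbed at a time.

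Consider a gadget $o$ on a set $B\supseteq C$. Only its factor $\tau$ depends on the signs. The average of $\tau$ is $1$ if every vertex occurs in it an even number of times, and $0$ otherwise. So the bracket in (4) averages to a number $\kappa(o)\in\{0,1\}$. Put $\kappa(o)=0$ if $B\not\supseteq C$. Every copy of the chosen unobservable kernel has $\kappa(o)=1$.

The gadgets of $U_\alpha$ correspond to the connected components of its hidden vertices, once the isolated vertices from the $n_\eta$ are omitted. Automorphisms therefore permute the gadgets, and they preserve $\kappa$.

For $L\subseteq C$, let $U_\alpha^{o,L}$ be obtained from $U_\alpha$ by changing $T_i$ to $T_i'$, for $i\in L$, throughout $o$, including its copies of $N_i$. Expanding $\prod_C(k_i'-k_i)$ gives
$$\sum_\alpha c_\alpha\sum_{o:\,\kappa(o)=1}\ \sum_{L\subseteq C}(-1)^{|C\setminus L|}\,Z(U_\alpha^{o,L})=0. \tag{5}$$

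Among the $U_\alpha$ that have a gadget with $\kappa=1$, choose one with the most inner vertices. Let $o$ be such a gadget, and take $H=U_\alpha^{o,C}$. By maximality, every embedding of $H$ into a structure $U_\beta^{o',L}$ in (5) is an isomorphism. This requires $L=C$. Replacing each $T_i'$ by $T_i$ and applying Propositions 3 and 4 then gives $\beta=\alpha$.

The isomorphisms from $H$ to $U_\alpha^{o',C}$ are exactly the automorphisms of $U_\alpha$ that send $o$ to $o'$. Summing over $o'$ and using Proposition 5, the coefficient $[H]$ in (5) is
$$c_\alpha|\mathrm{Aut}\,U_\alpha|.$$
By Proposition 4 this is nonzero modulo $\ell$, a contradiction. $\square$
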